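# Graphon Mean-Field Logit Dynamic: Exact Thresholds for Uniqueness and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hamilton–Jacobi–Bellman (HJB) system of the graphon mean-field logit dynamic, which Yoshioka proved to be uniquely solvable at high discount rates. Utilities are bounded and $L_U$-Lipschitz in total variation. For a constant discount rate $\delta$ and entropic parameter $\eta$, set $\kappa=L_U\eta\delta/(1+\delta)^2$. We prove that the system has a unique bounded solution for every such utility if and only if $\kappa\le1$. Existence has a different threshold among utilities that are equi-continuous in the agent type, a class that includes those generated by continuous graphons: a solution exists for all of them if and only if $\kappa\le2$. Without equi-continuity in the type, the existence threshold is $1$. With equi-continuity in both type and action, a solution always exists. We also determine the exact conditions for type-dependent parameters. As an application, Yoshioka's fisheries model is uniquely solvable for all bounded parameters with discount rates bounded away from zero.

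## 1. Introduction

### 1.1 Background

Logit dynamics describe agents who revise their actions through a softmax rule. Lahkar and Riedel [1] studied them on continuous action spaces and obtained equilibria under continuity assumptions. Graphon mean-field games [2] describe forward-looking agents whose interactions depend on their types. Following work on a replicator model [3], Yoshioka [4] combined the two in the graphon mean-field logit dynamic (G-MFLD). Its equilibria solve an HJB system with a discount rate $\delta_y$ and an entropic parameter $\eta_y$ for each type $y$.

The main result of [4], Proposition 1 there, concerns utilities with values in $[0,\bar U]$ and Lipschitz constant $L_U$. It gives a unique bounded solution if

$$\frac{2\bar\eta L_U}{\underline\delta+1}e^{2\bar\eta\bar U\bar\delta/\underline\delta}+\frac1{\underline\delta}\left(1+e^{\bar\eta\bar U\bar\delta/\underline\delta}\right)<1,\tag{1}$$

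where upper and lower bars on $\delta,\eta$ denote suprema and infima over types. This condition forces $\underline\delta>2$, whereas the computations in [4] use discount rates of at most $0.5$. Solvability at such rates was left open (Remark 5 in [4]).

Subsequent studies address related models. Yoshioka and Tanaka [5] proved well-posedness of a time-dependent nonexchangeable logit dynamic with a cost constraint. Yan, Aydın, and Başar [6] obtained contraction conditions for finite-state regularized mean-field games at large discount rates. Wang [7] found the sharp Euclidean contraction threshold for finite-dimensional affine logit systems. Its sharpness comes from the two-action bifurcation familiar from social interaction models [8]. In finite dimensions, Brouwer's theorem gives existence regardless of contraction. The G-MFLD has continua of actions and types, so existence is a separate problem.

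### 1.2 Aim and contribution

We aim to replace (1) by necessary and sufficient conditions. Set

$$\kappa_y=\frac{L_U\eta_y\delta_y}{(1+\delta_y)^2},\qquad \kappa=\sup_y\kappa_y,\qquad \kappa_\infty=\inf_{J\text{ finite}}\ \sup_{y\notin J}\kappa_y .\tag{2}$$

Then $\kappa_\infty\le\kappa$, with equality if the parameters are continuous in $y$. **Table 1** summarizes **Propositions 2–4**.

**Table 1.** Fix $\bar U$, $L_U$, the initial distribution, and positive bounded parameters $\delta_y,\eta_y$. Each entry is necessary and sufficient for the stated property to hold for *every* utility in the class.

| Class of bounded Lipschitz utilities | Exactly one solution | At least one solution |
|---|---|---|
| No further assumption | $\kappa\le1$ | $\kappa\le2$ and $\kappa_\infty\le1$ |
| Equi-continuous in the action | $\kappa\le1$ | $\kappa_\infty\le1$ |
| Equi-continuous in the type | $\kappa\le1$ | $\kappa\le2$ |
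| Equi-continuous in both | $\kappa\le1$ | Always |

Condition (1) implies $\kappa<1/2$. The condition $\kappa\le1$ has no exponential factor, does not involve $\bar U$, and covers small as well as large discount rates. Once the HJB system has been reduced to a logit equation, this condition follows from a contraction argument of a familiar kind. It is the counterpart in our setting of the threshold in [7].

Our main contribution is the existence threshold $\kappa=2$, which lies beyond the range of contraction and needs no continuity in the action. To our knowledge, it is new even for homogeneous agents. Its sufficiency comes from an estimate showing that, along subsequences, the logit function has half of its usual Lipschitz constant. Its necessity requires a bounded map from measures to bounded functions that has no fixed point and has Lipschitz constant arbitrarily close to $2$. We construct such a map explicitly.

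**Section 2** presents the estimates for the logit function. **Section 3** states the results for the HJB system, **Section 4** treats the fisheries model, and **Section 5** concludes. Proofs are collected in the **Appendix**.

## 2. Logit function

### 2.1 Formulation

The action space is $\Omega=[0,1]$. We write $B(\Omega)$ for the bounded Borel functions with the supremum norm $\|\cdot\|_\infty$, and $\|\cdot\|_1$ for the Lebesgue $L^1$ norm. The logit function of $u\in B(\Omega)$ is the probability density

$$\mathfrak L[u](x)=\frac{e^{u(x)}}{\int_\Omega e^{u(z)}\mathrm dz}.\tag{3}$$

It is unchanged when a constant is added to $u$.

### 2.2 Key properties

The first estimate is a known comparison between total variation and Hilbert's projective metric; see Cohen and Fausti [9].

***Lemma 1***

*For all $u,u'\in B(\Omega)$,*

$$\|\mathfrak L[u]-\mathfrak L[u']\|_1\le2\tanh\left(\|u-u'\|_\infty/2\right).\tag{4}$$

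Infinitely many functions cannot all be pairwise extremal in (4). The next lemma quantifies this by adapting the double counting behind Plotkin's bound for codes [10].

***Lemma 2***

*Let $u_n\in B(\Omega)$ satisfy $\|u_n-u_m\|_\infty\le d$ for all $n,m\in\mathbb N$. For each $\varepsilon>0$, there is a subsequence whose pairs all satisfy*

$$\|\mathfrak L[u_n]-\mathfrak L[u_m]\|_1\le2\tanh(d/4)+\varepsilon.\tag{5}$$

## 3. Graphon mean-field logit dynamic

### 3.1 Preliminaries and utility

#### 3.1.1 Notations

The type space is $I=[0,1]$, and $\Xi=\Omega\times I$. The Banach space $B(\Xi)$ is defined like $B(\Omega)$. The space $\mathcal M(\Omega)$ of finite signed Borel measures has the pairing $\langle f,g\rangle=\int g\,\mathrm df$ and the norm $\|f\|_{\rm TV}=\sup_{|g|\le1}|\langle f,g\rangle|$. A function $g$ is also regarded as the measure $g\,\mathrm dx$, whose norm is $\|g\|_1$.

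The set $\mathcal P^{(I)}$ consists of the Borel families $\mu(y,\mathrm dx)$ of probability measures on $\Omega$, with distance $\|\mu-\nu\|^{(I)}_{\rm TV}=\sup_y\|\mu(y,\cdot)-\nu(y,\cdot)\|_{\rm TV}$. We write $s^+=\max\{s,0\}$ and $[s]_c=\max\{-c,\min\{s,c\}\}$.

Throughout, we fix $\bar U,L_U>0$, an initial distribution $\mu_0\in\mathcal P^{(I)}$, and bounded Borel functions $\delta_y,\eta_y>0$.

#### 3.1.2 Utility

A utility is a function $U:\Xi\times\mathcal P^{(I)}\to\mathbb R$ that is Borel in $(x,y)$. We use the three assumptions of [4]. A modulus means a continuous nondecreasing function that vanishes at $0$.

***Assumption 1*** *For all $x,y,\mu,\nu$,*

$$0\le U(x,y,\mu)\le\bar U,\qquad |U(x,y,\mu)-U(x,y,\nu)|\le L_U\|\mu-\nu\|_{\rm TV}^{(I)}.\tag{6}$$

***Assumption 2*** *Assumption 1 holds, and there is a modulus $\phi_U$ such that $|U(x_1,y,\mu)-U(x_2,y,\mu)|\le\phi_U(|x_1-x_2|)$ for all arguments.*

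***Assumption 3*** *Assumption 1 holds, and there is a modulus $\psi_U$ such that $|U(x,y_1,\mu)-U(x,y_2,\mu)|\le\psi_U(|y_1-y_2|)$ for all arguments.*

#### 3.1.3 Graphon

A graphon $W\ge0$ and a local utility $u$ satisfying (6) generate the utility

$$U(x,y,\mu)=\int_Iu(x,w,\mu)W(w,y)\,\mathrm dw.\tag{7}$$

It satisfies (6) with both constants multiplied by $\sup_y\int_IW(w,y)\mathrm dw$, provided this is finite. If $y\mapsto W(\cdot,y)$ is continuous into $L^1(I)$, then **Assumption 3** holds with these constants. No regularity of $u$ in $(x,w)$ is needed for this.

### 3.2 HJB system

The HJB system of the G-MFLD (Eq. (23) in [4]) is

$$\Phi(x,y)=U(x,y,m_\Phi)+\frac1{\delta_y\eta_y}\ln\int_\Omega e^{\eta_y\{\Phi(z,y)-\Phi(x,y)\}}\mathrm dz,\qquad(x,y)\in\Xi,\tag{8}$$

where

$$m_\Phi(y,\mathrm dx)=\frac{\delta_y\mu_0(y,\mathrm dx)+\mathfrak L[\eta_y\Phi(\cdot,y)](x)\,\mathrm dx}{1+\delta_y}.\tag{9}$$

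A solution always means a function $\Phi\in B(\Xi)$ satisfying (8).

We first eliminate the logarithmic term. Set

$$\beta_y=\frac{\eta_y\delta_y}{1+\delta_y},\qquad\text{so that}\qquad\kappa_y=\frac{L_U\beta_y}{1+\delta_y}.\tag{10}$$

For $v\in B(\Xi)$, define

$$p_y[v]=\mathfrak L[\beta_yv(\cdot,y)],\qquad m[v](y,\cdot)=\frac{\delta_y\mu_0(y,\cdot)+p_y[v]}{1+\delta_y},\qquad \mathbb Tv=U(\cdot,\cdot,m[v]).\tag{11}$$

***Proposition 1***

*Under **Assumption 1**, the formula*

$$\Phi(x,y)=\frac{\delta_y}{1+\delta_y}v(x,y)+\frac1{1+\delta_y}\cdot\frac1{\beta_y}\ln\int_\Omega e^{\beta_yv(z,y)}\mathrm dz\tag{12}$$

*defines a bijection from the fixed points of $\mathbb T$ to the solutions of (8). Every solution satisfies $0\le\Phi\le\bar U$.*

### 3.3 Mathematical analysis

#### 3.3.1 Uniqueness

***Proposition 2***

*(a) Under **Assumption 1**, if $\kappa\le1$, then (8) has exactly one solution. The corresponding fixed point $v$ satisfies*

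$$\|\mathbb T^nv_0-v\|_\infty\le\min\left\{\kappa^{n-1}\bar U,\ L_U\sqrt{6/n}\right\}\qquad\text{for all }v_0\in B(\Xi),\ n\ge1.\tag{13}$$

*(b) If $\kappa>1$, there is a utility satisfying **Assumptions 2 and 3** for which (8) has a continuum of solutions.*

Since $\kappa\le L_U\bar\eta/4$, part (a) covers all discount rates when $L_U\bar\eta\le4$.

#### 3.3.2 Existence

The next two propositions are our main results.

***Proposition 3***

*Under **Assumption 1**, the system (8) has a solution if both of the following hold:*

*(i) $\kappa\le2$, or **Assumption 2** is satisfied;*

*(ii) $\kappa_\infty\le1$, or **Assumption 3** is satisfied.*

Neither numerical condition can be relaxed.

***Proposition 4***

*(a) If $\kappa>2$, there is a utility that is independent of $y$ and satisfies **Assumption 3**, for which (8) has no solution.*

*(b) If $\kappa_\infty>1$, there is a utility satisfying **Assumption 2** for which (8) has no solution.*

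The utility in (a) has the graphon form (7) with $W\equiv1$. It is obtained from the following result.

***Proposition 5***

*For each $k>2$, there is a map $F:\mathcal M(\Omega)\to B(\Omega)$ with bounded range such that, for all $f,f'$,*

$$\int_\Omega F(f)\,\mathrm dx=0,\qquad\|F(f)-F(f')\|_\infty\le k\|f-f'\|_{\rm TV},\qquad f\ne F(f)\,\mathrm dx.\tag{14}$$

Maps that avoid fixed points by a shift, or by motion along a noncompact curve, go back to Kakutani [11] and Klee [12]. Lin and Sternfeld [13] constructed Lipschitz maps of this kind on noncompact convex sets. The difficulty in (14) is that the output is measured in a stronger norm than the input, while the constant must approach $2$.

***Remark 1*** Take $L_U=\bar U=1$, $\eta=10$, and a constant $\delta$. Condition (1) requires $\delta>9\times10^9$. **Proposition 2** gives unique solvability whenever $\delta\notin(4-\sqrt{15},\,4+\sqrt{15})$. Under **Assumption 3**, a solution exists whenever $\delta\notin\big(\tfrac{3-\sqrt5}2,\tfrac{3+\sqrt5}2\big)$. No point can be removed from either interval.

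## 4. Application

The fisheries model in Section 4 of [4] has $\mu_0(y,\mathrm dx)=\mathrm dx$ and

$$U(x,y,\mu)=x\,C_W(y)\int_I\left(\alpha_w^{-1/2}-c(w)\right)e^{-\frac{(y-w)^2}{2\theta^2}}\mathrm dw,\qquad\alpha_w=\int_\Omega z\,\mu(w,\mathrm dz).\tag{15}$$

Here $\alpha_w$ is the mean fishing pressure at location $w$, and $\theta>0$ is the width of the graphon. We allow any bounded Borel cost $c$ and any positive continuous normalization $C_W$.

***Proposition 6***

*If $\underline\delta>0$, then the system (8) for this model has exactly one solution.*

Existence follows from **Proposition 3**. Uniqueness uses the standard monotonicity argument of Lasry and Lions [14]. The result covers the G-MFLD in Cases (A)–(D), R, and M of [4], none of which satisfies (1). The singularity of $\alpha^{-1/2}$ needs no regularization.

## 5. Conclusion

For each of the four utility classes in **Table 1**, we determined the parameters that guarantee existence and uniqueness for the G-MFLD. Under equi-continuity in the type, uniqueness can fail as soon as $\kappa>1$, while existence persists up to and including $\kappa=2$. These are worst-case thresholds, and a particular utility can behave better, as the fisheries model shows. We have not analyzed numerical schemes for $1<\kappa\le2$, where our existence proof is not constructive.

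## Appendix

### A.1 Proofs

***Proof of Lemmas 1 and 2***

For $R>1$ and $a,b,z\in[1,R]$, we have

$$|a-b|\le\frac{(a-1)(R-b)+(b-1)(R-a)}{R-1},\qquad\frac{2(z-1)(R-z)}{(R-1)z}\le2\tanh\frac{\ln R}4.\tag{16}$$

The first inequality holds because the two products are nonnegative and differ by $(a-b)(R-1)$. The second follows from $(z-1)(R-z)/z=R+1-z-R/z\le(\sqrt R-1)^2$.

For **Lemma 1**, we may assume $d=\|u-u'\|_\infty>0$. Set $R=e^{2d}$ and $X=e^{u-u'+d}\in[1,R]$. Let $\mathbb E$ denote integration against $\mathfrak L[u']$, and put $z=\mathbb EX$. The left-hand side of (4) is $\mathbb E|X-z|/z$. Applying (16) with $a=X$ and $b=z$ proves (4).

For **Lemma 2**, we may again assume $d>0$. Set $u=\inf_nu_n$, $R=e^d$, and $X_n=e^{u_n-u}\in[1,R]$. Let $\mathbb E$ now denote integration against $\mathfrak L[u]$, and put $z_n=\mathbb EX_n$. Then

$$\|\mathfrak L[u_n]-\mathfrak L[u_m]\|_1=\mathbb E|X_n/z_n-X_m/z_m|.$$

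Suppose that the conclusion fails. By the infinite Ramsey theorem, we can pass to a subsequence in which every pair of distinct indices violates (5). After a further extraction, $|z_n-z_m|\le\varepsilon/4$ for all $n,m$.

Let $\bar X$ be the average of $X_1,\dots,X_M$, and put $z=\mathbb E\bar X$. For $n\le M$, we have $\mathbb E|X_n/z_n-X_n/z|=|z-z_n|/z\le\varepsilon/4$. By (16) and Jensen's inequality,

$$\frac1{M^2}\sum_{n,m\le M}\frac{\mathbb E|X_n-X_m|}z\le\frac{2\,\mathbb E[(\bar X-1)(R-\bar X)]}{(R-1)z}\le\frac{2(z-1)(R-z)}{(R-1)z}\le2\tanh\frac d4.$$

Hence $(1-1/M)(2\tanh(d/4)+\varepsilon)\le2\tanh(d/4)+\varepsilon/2$, which is false for large $M$. □

***Proof of Proposition 1***

For a given $v\in B(\Xi)$, consider the equation

$$(1+\delta_y)\Phi(x,y)=\delta_yv(x,y)+\frac1{\eta_y}\ln\int_\Omega e^{\eta_y\Phi(z,y)}\mathrm dz.\tag{17}$$

Any solution has the form $\Phi=\delta_yv/(1+\delta_y)+c(y)$. For such a function, (17) is equivalent to $\delta_y\eta_yc(y)=\ln\int_\Omega e^{\beta_yv(z,y)}\mathrm dz$. Thus (12) is the only solution of (17). It is bounded and satisfies $m_\Phi=m[v]$.

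The system (8) is (17) together with $v=U(\cdot,\cdot,m_\Phi)$. It is therefore equivalent to (12) together with $v=\mathbb Tv$, and $\Phi$ determines $v$. For a fixed point $v$, (12) is a convex combination of two numbers in $[0,\bar U]$. □

***Proof of Proposition 2(a)***

Define

$$\omega(d)=2L_U\tanh\frac d{2L_U},\qquad D_y(v,v')=\frac{L_U}{1+\delta_y}\|p_y[v]-p_y[v']\|_1.$$

The function $\omega$ is continuous and increasing, and $\omega(d)<d$ for $d>0$. Concavity of $\tanh$ on $[0,\infty)$ and (10) give

$$\frac{2L_U}{1+\delta_y}\tanh\frac{\beta_yd}2\le\omega(\kappa_yd).\tag{18}$$

By (6), (4), and (18), for any value of $\kappa$,

$$\|\mathbb Tv-\mathbb Tv'\|_\infty\le\sup_yD_y(v,v'),\qquad D_y(v,v')\le\omega(\kappa_y\|v-v'\|_\infty).\tag{19}$$

In particular, $\mathbb T$ is continuous.

Now let $\kappa\le1$. The sets $\mathbb T^n(B(\Xi))$ are nested. Their diameters satisfy $d_1\le\min\{\bar U,2L_U\}$ and $d_{n+1}\le\omega(\kappa d_n)$. Hence $d_n\le\kappa^{n-1}\bar U$.

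Successive nonzero Taylor coefficients of $\sinh^2s$ have ratio at most $1/3$. Thus $(1-s^2/3)\sinh^2s\le s^2$, or equivalently $\coth^2s\ge s^{-2}+2/3$. By induction, $(2L_U/d_n)^2\ge2n/3$ whenever $d_n>0$, so $d_n\le L_U\sqrt{6/n}$.

Every orbit is therefore Cauchy, and its limit is a fixed point. Every fixed point lies in all the sets $\mathbb T^n(B(\Xi))$, which gives uniqueness and (13). □

***Proof of Proposition 3***

For a bounded subset $C$ of a Banach space, let $\operatorname{sep}(C)$ be the supremum of the numbers $r\ge0$ such that $C$ contains an infinite sequence with all pairwise distances at least $r$. This quantity vanishes exactly on totally bounded sets. It is unchanged by taking the closure or adding a point. We use the theorem of Arias-de-Reyna [15]:

$$\operatorname{sep}(\operatorname{co}C)=\operatorname{sep}(C)\quad\text{for every bounded subset }C\text{ of a Banach space},\tag{20}$$

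where $\operatorname{co}$ denotes the convex hull. The outline is that of Sadovskii's fixed-point argument [16].

***Step 1: An invariant set***

Let $C_0$ be the closed convex hull of $\mathbb T(B(\Xi))$. Its elements take values in $[0,\bar U]$. They have modulus $\phi_U$ in $x$ under **Assumption 2**, and modulus $\psi_U$ in $y$ under **Assumption 3**.

Fix $v_0\in C_0$. Let $C$ be the intersection of all closed convex subsets of $C_0$ that contain $v_0$ and are mapped into themselves by $\mathbb T$. The closed convex hull of $\mathbb TC\cup\{v_0\}$ is such a set and is contained in $C$, so it equals $C$. By (20),

$$d:=\operatorname{sep}(C)=\operatorname{sep}(\mathbb TC).\tag{21}$$

It suffices to prove $d=0$. Then $C$ is compact, and Schauder's theorem gives a fixed point of $\mathbb T$.

Fix $\varepsilon>0$ and any sequence $(v_n)$ in $C$. By Ramsey's theorem and the definition of $d$, we may pass to a subsequence with $\|v_n-v_m\|_\infty\le d+\varepsilon$ for all $n,m$.

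***Step 2: Reduction to finitely many types***

We use (ii) to find a nonempty finite set $J\subset I$ such that, for all $n,m$,

$$\sup_{y\in I}D_y(v_n,v_m)\le\max\left\{\omega\big((1+\varepsilon)(d+\varepsilon)\big),\ \max_{y\in J}D_y(v_n,v_m)+\varepsilon\right\}.\tag{22}$$

If $\kappa_\infty\le1$, only finitely many types have $\kappa_y>1+\varepsilon$. Choose $J$ to contain them and apply (19).

Under **Assumption 3**, **Lemma 1** gives, for $v,v'\in C$,

$$|D_y(v,v')-D_w(v,v')|\le2L_U\left(|\delta_y-\delta_w|+\bar U|\beta_y-\beta_w|+\bar\eta\,\psi_U(|y-w|)\right).$$

The set $\{(y,\delta_y,\beta_y):y\in I\}$ is bounded in $\mathbb R^3$. A sufficiently fine finite net in this set provides $J$.

***Step 3: Estimate for one type***

Fix $y\in J$. We use (i) to pass to a further subsequence such that

$$D_y(v_n,v_m)\le\omega(d+\varepsilon)+\varepsilon\quad\text{for all }n,m.\tag{23}$$

If $\kappa\le2$, apply **Lemma 2** to $\beta_yv_n(\cdot,y)$ with tolerance $\varepsilon/L_U$. Together with (18), it gives

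$$D_y(v_n,v_m)\le\frac{2L_U}{1+\delta_y}\tanh\frac{\beta_y(d+\varepsilon)}4+\varepsilon\le\omega\left(\frac{\kappa_y}2(d+\varepsilon)\right)+\varepsilon,$$

and hence (23). Under **Assumption 2**, the Arzelà–Ascoli theorem gives a subsequence along which $v_n(\cdot,y)$ converges uniformly. Then (23) holds on a tail by **Lemma 1**.

***Step 4: Conclusion***

After finitely many extractions, (23) holds for all $y\in J$. The initial sequence was arbitrary, so (19) and (21)–(23) imply

$$d\le\omega\big((1+\varepsilon)(d+\varepsilon)\big)+2\varepsilon.$$

Letting $\varepsilon\to0$ gives $d\le\omega(d)$, and thus $d=0$. □

***Proof of Proposition 5***

We construct a family of maps $F_\zeta$, indexed by a point $\zeta$ in a planar strip, with Lipschitz constants close to $2$. One turn of $\zeta$ around the origin shifts an infinite family of orthogonal functions by one place. This shift allows us to remove all fixed points. We then let $\zeta$ depend on $f$ so slowly that the Lipschitz constant barely changes. Symbols introduced in this proof are local to it.

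***Step 1: Test functions***

Choose $N\ge2$ and $\varepsilon\in(0,1)$ such that

$$q=1-\frac4{3N}\quad\text{and}\quad\Lambda=\frac{1+\varepsilon}q+\varepsilon\quad\text{satisfy}\quad2\Lambda<k.$$

On the probability space $(\Omega,\mathrm dx)$, take independent Borel random variables $g$, $\sigma_n$ ($n\in\mathbb Z$), and $\xi$. Here $g$ and $\sigma_n$ are uniform on $\{-1,1\}$, and $\xi$ is uniform on $[0,1)$. For $t\in\mathbb R$, set

$$\rho_t=\sigma_{\lfloor t+\xi\rfloor}\min\{1,\,N\operatorname{dist}(t+\xi,\mathbb Z)\}.$$

Then $\|\rho_t\|_\infty\le1$, $\|\rho_t-\rho_u\|_\infty\le N|t-u|$, $\int\rho_t\,\mathrm dx=0$, and $\int\rho_t^2\,\mathrm dx=q$. Moreover, $\int\rho_t\rho_u\,\mathrm dx=0$ if $t-u$ is a nonzero integer. The whole family is independent of $g$.

Define

$$h_{t,u}=g+\rho_t-\rho_u+g\rho_t\rho_u.$$

The polynomial $s_1+s_2-s_3+s_1s_2s_3$ is affine in each variable and equals $\pm2$ at every vertex of $[-1,1]^3$. Hence $\|h_{t,u}\|_\infty\le2$. If $t\ne u$ and $t,u,w$ are congruent modulo $1$, then

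$$\langle g,h_{t,u}\rangle=1,\qquad\langle\rho_w,h_{t,u}\rangle=q(\mathbf 1_{w=t}-\mathbf 1_{w=u}).\tag{24}$$

For $f\in\mathcal M(\Omega)$, put

$$z(f)=\langle f,g\rangle,\qquad\nu(f)=\|f-z(f)g\|_{\rm TV}.$$

These functionals are $1$-Lipschitz and $2$-Lipschitz, respectively.

***Step 2: Selection of an index***

For a bounded real array $\ell=(\ell_{nm})$ indexed by pairs of distinct integers, set

$$P=\sup_n\inf_{m\ne n}\ell_{nm},\qquad Q=\inf_m\sup_{n\ne m}\ell_{nm},\qquad Z=\frac{P+Q}2,\qquad S=\frac{(P-Q)^+}2.$$

Suppose that $S>0$. The sets $\{n:\inf_{m\ne n}\ell_{nm}>Z\}$ and $\{m:\sup_{n\ne m}\ell_{nm}<Z\}$ are nonempty. If $n$ belongs to the first and $m$ to the second, then $n=m$, since otherwise $Z<\ell_{nm}<Z$. Both sets are therefore the same singleton $\{j\}$, and

$$P=\inf_{m\ne j}\ell_{jm},\qquad Q=\sup_{n\ne j}\ell_{nj}.$$

If $S=0$, we put $j=0$.

Let $\ell'$ be another array with $\|\ell-\ell'\|_\infty\le d$. Then

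$$|Z-Z'|+|S-S'|\le\max\{|P-P'|,|Q-Q'|\}\le d.\tag{25}$$

If $S,S'>0$ and $j\ne j'$, we also have

$$Z-Z'+S+S'=P-Q'\le\ell_{jj'}-\ell'_{jj'}\le d.$$

By symmetry, in this case

$$|Z-Z'|+S+S'\le d.\tag{26}$$

Consequently, for any $A\ge0$ and any functions $\Psi_n$ with $\|\Psi_n\|_\infty\le\Lambda$,

$$\ell\mapsto[Z]_A\,g+S\Psi_j\quad\text{is }\Lambda\text{-Lipschitz into }B(\Omega).\tag{27}$$

We will also evaluate these quantities on arrays $\ell_{nm}=z+c_n-c_m$, where $c_n\ge0$ and only finitely many $c_n$ are nonzero. Let $c_{(1)}\ge c_{(2)}$ be the two largest entries, counted with multiplicity. The definitions give

$$Z=z,\qquad S=c_{(1)}-c_{(2)},\qquad\text{and }c_j=c_{(1)}\text{ if }S>0.\tag{28}$$

***Step 3: Maps with a fixed parameter***

For $r\ge0$ and $t\in\mathbb R$, define

$$\gamma_1(r,t)=\Big[\min\big\{r-1,\ \max\{2-r,\ \tfrac14-|t|\}\big\}\Big]_1,\qquad\gamma_2(r,t)=1-\min\{1,(r-1)^+\}\,(1+[4t]_1),$$

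$$\Psi(r,t)=\frac{1+\varepsilon\gamma_1(r,t)}q\,\rho_t+\varepsilon\gamma_2(r,t)\,g.$$

We have $|\gamma_1|,|\gamma_2|\le1$ and $\|\Psi(r,t)\|_\infty\le\Lambda$. The map $\Psi$ is globally Lipschitz into $B(\Omega)$.

Let $K\ge1$, to be chosen below. For $\vartheta\in\mathbb R$ and $f\in\mathcal M(\Omega)$, apply **Step 2** to the array

$$\ell_{nm}=\langle f,h_{\vartheta+n,\vartheta+m}\rangle,$$

and set

$$H_{r,\vartheta}(f)=[Z]_{6K}\,g+S\,\Psi(r,\vartheta+j).$$

Replacing $\vartheta$ by $\vartheta+1$ only relabels the array. It preserves $Z$ and $S$, and it preserves $\vartheta+j$ when $S>0$. Thus $H_{r,\vartheta}$ is $1$-periodic in $\vartheta$.

For $\zeta=(a,\tau)\in\mathbb R\times[-3,3]$, use the polar coordinates

$$a=r\sin2\pi\vartheta,\qquad\tau=-r\cos2\pi\vartheta,\tag{29}$$

and define

$$\chi(\zeta)=\min\{1,\ (2r-1)^+,\ 3-\tau\},\qquad F_\zeta(f)=(1-\chi(\zeta))[z(f)]_{6K}\,g+\chi(\zeta)H_{r,\vartheta}(f).$$

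This is well defined because $H$ is periodic and $\chi=0$ for $r\le1/2$. By (27) and $\|h_{t,u}\|_\infty\le2$,

$$\|F_\zeta(f)-F_\zeta(f')\|_\infty\le2\Lambda\|f-f'\|_{\rm TV}.\tag{30}$$

We next show that, with a constant $C$ independent of $K$ and $f$,

$$\|F_\zeta(f)-F_{\zeta'}(f)\|_\infty\le C\nu(f)\,|\zeta-\zeta'|.\tag{31}$$

By (24),

$$\ell_{nm}=z(f)+\langle f-z(f)g,\ h_{\vartheta+n,\vartheta+m}\rangle.$$

The array is therefore within $2\nu(f)$ of the constant array $z(f)$, and it is $4N\nu(f)$-Lipschitz in $\vartheta$. From (25) and (27),

$$S\le2\nu(f),\qquad\|H_{r,\vartheta}(f)-[z(f)]_{6K}\,g\|_\infty\le2\Lambda\nu(f).\tag{32}$$

Changing first the array and then the functions $\Psi(r,\vartheta+n)$ gives

$$\|H_{r,\vartheta}(f)-H_{r',\vartheta'}(f)\|_\infty\le\big(4N\Lambda+2\operatorname{Lip}\Psi\big)\,\nu(f)\,\big(|r-r'|+|\vartheta-\vartheta'|\big).$$

On $r>1/4$, local branches of $(r,\vartheta)$ have uniformly bounded derivatives with respect to $\zeta$. The function $\chi$ is $2$-Lipschitz and vanishes for $r\le1/2$. Hence $\zeta\mapsto\chi(\zeta)\big(H_{r,\vartheta}(f)-[z(f)]_{6K}\,g\big)$ is locally Lipschitz with a uniform constant $C\nu(f)$. Since the strip is convex, (31) follows.

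***Step 4: The map $F$***

With the convention $\ln0=-\infty$, define

$$\tau(f)=\left[3+\frac{\ln\nu(f)}K\right]_3,\qquad a(f)=\left[\frac{z(f)}K\right]_{3+\tau(f)},\qquad b(f)=\frac{(e^{-6K}-\nu(f))^+}K.$$

Put $\zeta(f)=(a(f),\tau(f))$ and

$$F(f)=F_{\zeta(f)}(f)+b(f)\rho_0.$$

Each $F(f)$ has mean zero. If $\nu(f)\ge1$, then $\tau(f)=3$ and $\chi(\zeta(f))=0$. Together with (32), this gives $\|F(f)\|_\infty\le6K+2\Lambda+1$ for all $f$.

Take $f,f'$ with $\nu=\nu(f)\le\nu'=\nu(f')$, and put $d=\|f-f'\|_{\rm TV}$. Primes will indicate values at $f'$. If $\nu\ge1$, then $\chi(\zeta)=\chi(\zeta')=0$, so $F_\zeta(f)=F_{\zeta'}(f)$. The same equality holds for $\nu=0$ by (31). If $0<\nu<1$, then

$$\nu|\tau-\tau'|\le\frac\nu K\ln\frac{\nu'}\nu\le\frac{\nu'-\nu}K\le\frac{2d}K,\qquad|a-a'|\le\frac dK+|\tau-\tau'|,$$

so $\nu|\zeta-\zeta'|\le5d/K$. In all cases, (30) and (31) give

$$\|F(f)-F(f')\|_\infty\le\|F_{\zeta'}(f)-F_{\zeta'}(f')\|_\infty+\|F_\zeta(f)-F_{\zeta'}(f)\|_\infty+|b-b'|\le\left(2\Lambda+\frac{5C+2}K\right)d.$$

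We fix $K$ so large that the last coefficient is at most $k$.

***Step 5: Absence of fixed points***

Suppose that $f=F(f)\,\mathrm dx$. Evaluate all the quantities above at $f$ and $\zeta(f)$, and put $t=\vartheta+j$. Since $g$ is orthogonal to every $\rho_u$, we obtain

$$f=zg+c\rho_t+b\rho_0,\qquad c=\frac{\chi S\,(1+\varepsilon\gamma_1(r,t))}q\ge0,\tag{33}$$

$$z=(1-\chi)[z]_{6K}+\chi[Z]_{6K}+\varepsilon\chi S\gamma_2(r,t).\tag{34}$$

*Case $b>0$.* Here $\tau=-3$, $a=0$, $r=3$, and $\chi=1$. We may take $\vartheta=0$, so $t=j$. By (24), formula (28) applies with $c_n=q(c\mathbf 1_{n=j}+b\mathbf 1_{n=0})$.

If $j=0$, then $S=q(c+b)$. Since $\gamma_1(3,0)=1/4$, (33) gives $c=(1+\varepsilon/4)(c+b)>c$.

If $j\ne0$, then $S>0$, so $c>b$ and $S=q(c-b)$. Since $\gamma_1(3,j)<0$, (33) gives $c<c-b$. Both conclusions are impossible.

*Case $b=0$.* Here $\nu(f)>0$, so $c>0$. By (24) and (28), $Z=z$ and $S=qc$. Equations (33) and (34) become

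$$\chi\,(1+\varepsilon\gamma_1(r,t))=1,\qquad z-[z]_{6K}=\varepsilon\chi S\gamma_2(r,t).\tag{35}$$

Suppose that $\chi<1$. Then $r<1$ or $\tau>2$. In the second case, (29) gives $r>2$ and $\cos2\pi t<0$, so $|t|>1/4$. In either case $\gamma_1(r,t)<0$, contradicting (35).

Thus $\chi=1$ and $\gamma_1(r,t)=0$. This leaves two possibilities:

- $r=1$, in which case $\gamma_2=1$;
- $r\ge2$ and $|t|\ge1/4$, with equality in at least one, in which case $\gamma_2=-\operatorname{sgn}t$.

In both, $\gamma_2=\pm1$. By (35), $|z|>6K$ and $\operatorname{sgn}z=\gamma_2$. Hence $a=(3+\tau)\operatorname{sgn}z$, and

$$r^2=(3+\tau)^2+\tau^2\ge\tfrac92>4.$$

It follows that $|t|=1/4$ and $\operatorname{sgn}z=-\operatorname{sgn}t$. However, (29) then gives $\tau=0$ and $a=r\operatorname{sgn}t$, so $\operatorname{sgn}z=\operatorname{sgn}t$. This contradiction proves (14). □

The following lemma converts maps of this kind into utilities.

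***Lemma 3***

*Let $Y\subset I$ be nonempty and at most countable, and let $0<k<\inf_{y\in Y}\kappa_y$. Suppose that each bounded family $f=(f_y)_{y\in Y}$ in $\mathcal M(\Omega)$ is assigned functions $F_y(f)\in B(\Omega)$ such that, for a constant $M$ and all $y,f,f'$,*

$$\int_\Omega F_y(f)\,\mathrm dx=0,\qquad\|F_y(f)\|_\infty\le M,\qquad\|F_y(f)-F_y(f')\|_\infty\le k\sup_{w\in Y}\|f_w-f'_w\|_{\rm TV}.$$

*Then there is a utility satisfying **Assumption 1** for which the solutions of (8) are in bijection with the families satisfying $f_y=F_y(f)\,\mathrm dx$ for all $y\in Y$. It is independent of $y$ if $Y$ is a singleton. It satisfies **Assumption 2** if the functions $F_y(f)$ have a common modulus of continuity.*

***Proof of Lemma 3***

For a small $\sigma>0$ and $y\in Y$, set

$$f_y(\mu)=\frac1\sigma\left(\mu(y,\mathrm dx)-\frac{\delta_y\mu_0(y,\mathrm dx)+\mathrm dx}{1+\delta_y}\right),$$

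$$V[f](x,y)=\frac{\bar U}2+\frac1{\beta_y}\ln\big(1+\sigma(1+\delta_y)F_y(f)(x)\big).$$

Fix $y_1\in Y$, and put $V[f](\cdot,y)=V[f](\cdot,y_1)$ for $y\notin Y$. Define $U(\cdot,\cdot,\mu)=V[f(\mu)]$, which is Borel because $Y$ is countable.

Take $\sigma$ so small that $s=\sigma(1+\bar\delta)M<1$. The function $\ln(1+\cdot)$ is $(1-s)^{-1}$-Lipschitz on $[-s,s]$, and $(1+\delta_y)/\beta_y=L_U/\kappa_y$. With $k'=(1-s)\inf_Y\kappa_y$, we obtain

$$\left|U-\frac{\bar U}2\right|\le\frac{\sigma L_UM}{k'},\qquad|U(x,y,\mu)-U(x,y,\nu)|\le\frac k{k'}L_U\|\mu-\nu\|_{\rm TV}^{(I)}.$$

Thus (6) holds for sufficiently small $\sigma$. The assertions about dependence on $x$ and $y$ follow from the formula for $V$.

Since $F_y(f)$ has mean zero, $p_y[V[f]]=1+\sigma(1+\delta_y)F_y(f)$ for $y\in Y$. Therefore

$$f_y\big(m[V[f]]\big)=F_y(f)\,\mathrm dx,\qquad\mathbb Tv=V\big[f(m[v])\big].$$

These identities show that $f\mapsto V[f]$ and $v\mapsto f(m[v])$ are mutually inverse maps between the two fixed-point sets. **Proposition 1** completes the proof. □

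***Proof of Propositions 2(b) and 4***

For **Proposition 4(a)**, choose a type $y_1$ and a number $k$ with $2<k<\kappa_{y_1}$. Apply **Lemma 3** with $Y=\{y_1\}$ to the map in **Proposition 5**.

For the other two statements, take a continuous $g:\Omega\to[-1,1]$ with mean zero, and put $q=\int g^2\,\mathrm dx$. The choice $g(x)=[N(2x-1)]_1$ with large $N$ makes $q$ arbitrarily close to $1$.

For **Proposition 2(b)**, choose $y_1$ and $g$ such that $1/q<\kappa_{y_1}$. The map

$$F(f)=q^{-1}[\langle f,g\rangle]_1\,g$$

is $1/q$-Lipschitz and fixes $cg$ for every $c\in[-1,1]$. **Lemma 3** with $Y=\{y_1\}$ gives the required utility.

For **Proposition 4(b)**, we use a shift in the spirit of [11]. Since $\kappa_\infty>1$, there are distinct types $y_1,y_2,\dots$ with $\inf_n\kappa_{y_n}>1$. Choose $g$ and $\lambda>1$ such that $\lambda/q<\inf_n\kappa_{y_n}$. Put $a_n=\min\{1,\langle f_{y_n},g\rangle^+\}$ and

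$$F_{y_1}(f)=q^{-1}\left(1-\sup_na_n\right)g,\qquad F_{y_{n+1}}(f)=q^{-1}\min\{1,\lambda a_n\}\,g.$$

These maps satisfy the hypotheses of **Lemma 3** with $k=\lambda/q$ and have a common modulus of continuity. A fixed point would satisfy

$$a_1=1-\sup_na_n,\qquad a_{n+1}=\min\{1,\lambda a_n\}.$$

If $a_1>0$, then $\sup_na_n=1$, so $a_1=0$. If $a_1=0$, then all $a_n$ vanish, so $a_1=1$. Hence there is no fixed point. □

***Remark 2*** For constant parameters, the counterexamples need not depend on null sets of types. In **Lemma 3**, replace the points of $Y$ by disjoint intervals of positive length and each $f_y(\mu)$ by its average over the corresponding interval. Assign the same utility to all types in that interval. The proof is unchanged.

***Proof of Proposition 6***

Every measure of the form (9) satisfies $\alpha_w\ge\alpha_*:=\underline\delta/(2+2\underline\delta)>0$. Replacing $\alpha^{-1/2}$ by $A(\alpha)=\max\{\alpha,\alpha_*\}^{-1/2}$ therefore does not change (8). The function $A$ is bounded, Lipschitz, and nonincreasing.

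Adding a constant to $U$ only shifts the solutions by that constant. After such a shift, **Assumptions 2 and 3** hold with suitable $\bar U$ and $L_U$. **Proposition 3** gives a solution.

Up to this constant, every fixed point of $\mathbb T$ has the form $v(x,y)=xG(y)$. The mean of the density $\mathfrak L[x\mapsto sx]$ is increasing in $s$, because its derivative is a variance. Thus, for each $y$, the pressure $\alpha_y$ is an increasing function of $G(y)$.

Take two fixed points, with slopes $G,G'$ and pressures $\alpha,\alpha'$. Set $D(y)=A(\alpha_y)-A(\alpha'_y)$. Then $(G-G')D\le0$, and $D=0$ wherever $G=G'$. By (15),

$$G(y)-G'(y)=C_W(y)\int_Ie^{-\frac{(y-w)^2}{2\theta^2}}D(w)\,\mathrm dw.\tag{36}$$

The Gaussian kernel is positive semidefinite, so $\int_I(G-G')D/C_W\,\mathrm dy\ge0$. Hence $(G-G')D=0$ almost everywhere, and thus $D=0$ almost everywhere. Equation (36) gives $G=G'$ everywhere. Uniqueness follows from **Proposition 1**. □

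## References

[1] R. Lahkar, F. Riedel. The logit dynamic for games with continuous strategy sets. *Games Econom. Behav.* 91 (2015), 268–282.

[2] P. E. Caines, M. Huang. Graphon mean field games and their equations. *SIAM J. Control Optim.* 59 (2021), 4373–4399.

[3] H. Yoshioka, M. Tsujimura, T. Tanaka. Non-exchangeable evolutionary and mean field games and their applications. arXiv:2506.02644 (2025).

[4] H. Yoshioka. Graphon mean-field logit dynamic: derivation, computation, and applications. arXiv:2508.12523 (2025).

[5] H. Yoshioka, T. Tanaka. Nonexchangeable logit dynamics with cost constraints: different viewpoints and numerical experiments. arXiv:2607.09106 (2026).

[6] J. Yan, U. Aydın, T. Başar. Horizon-independent contraction for continuous-time discounted regularized mean-field games. arXiv:2608.27723 (2026).

[7] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651 (2026).

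[8] W. A. Brock, S. N. Durlauf. Discrete choice with social interactions. *Rev. Econom. Stud.* 68 (2001), 235–260.

[9] S. N. Cohen, E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413 (2023).

[10] M. Plotkin. Binary codes with specified minimum distance. *IRE Trans. Inform. Theory* 6 (1960), 445–450.

[11] S. Kakutani. Topological properties of the unit sphere of a Hilbert space. *Proc. Imp. Acad. Tokyo* 19 (1943), 269–271.

[12] V. L. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78 (1955), 30–45.

[13] P. K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.* 93 (1985), 633–639.

[14] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007), 229–260.

[15] J. Arias-de-Reyna. On $r$-separated sets in normed spaces. *Proc. Amer. Math. Soc.* 112 (1991), 1087–1094.

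[16] B. N. Sadovskii. A fixed-point principle. *Funct. Anal. Appl.* 1 (1967), 151–153.
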